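\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\stA}{\mathsf{A}}
\newcommand{\stD}{\mathsf{D}}
\newcommand{\stF}{\mathsf{F}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Var}{Var}

\title{Finite-state learning against an adversary:\\
the exact threshold and regret bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether a learner with a fixed, finite number of memory states can have
sublinear regret on arbitrary reward sequences. The learner may consult a clock and a
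data-independent random seed, but everything it knows about the rewards must fit in
its state. For stochastic bandits, the finite-memory question was raised by Robbins
and answered by Cover. Against an adversary, the known algorithms use a number of
states that grows with the horizon $T$.

We show that with $K$ arms and an oblivious adversary, \emph{exactly $K+1$ states}
are necessary and sufficient, under both bandit and full feedback. With $K$ states
the regret is linear. With $K+1$ states it is $O(T/\sqrt{\log T})$, and we prove that
this is optimal up to a factor $\sqrt{\log\log T}$. More generally, with $K+m$ states
the minimax regret is $T/(\log T)^{\Theta(m)}$. The algorithm compares arms at a
randomly drawn time scale, an idea taken from lookahead identification.

Our bounds also separate adversarial from stochastic rewards. With two arms and three
states, the minimax regret on i.i.d.\ rewards is $\Theta(T/\log T)$, a rate that
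cannot be attained against an adversary.
\end{abstract}

\section{Introduction}

In the adversarial multi-armed bandit problem \citep{auer2002}, a table of rewards
$X_{t,i}\in[0,1]$ is fixed in advance. A learner pulls one of $K$ arms in each of $T$
rounds and sees only the reward of that arm. In the experts problem it sees the
rewards of all arms. In both problems it tries to earn nearly as much as the best
fixed arm, and the shortfall is its regret.

One of the oldest questions about bandits is whether a \emph{finite} memory is enough
for this task \citep{robbins1956}. For two stochastic arms, \citet{cover1968} showed
that it is, provided that the rule may depend on the round number. Such rules wait
for rare patterns that are more likely under the better arm. An adversary can plant
those patterns at almost no cost, so the rules do not carry over to arbitrary
sequences. Algorithms designed for adversarial rewards instead store reward totals,
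with a precision that grows as the average regret shrinks. To our knowledge it has
remained open, even for two experts, whether any number of states that is independent
of $T$ allows sublinear regret.

We answer this question and determine the exact number of states. The learner
obviously needs one state for each arm it may have to settle on. We show that these
$K$ states are not enough and that a single additional state is. At this threshold
the minimax regret is $T/\sqrt{\log T}$, up to a factor $\sqrt{\log\log T}$. Each
further state improves the exponent of the logarithm by a constant on average.
Table~\ref{tab:results} lists the bounds.

\paragraph{The memory model.}
We count the states that depend on the data. The round number is free, as in Cover's
rules and in branching programs. Some clock is needed already for stochastic rewards
\citep{coverhellman1970}. A read-only random seed, hidden from the adversary, is also
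free, as in public-coin communication and in the experts algorithm of
\citet{aamand2023}. A learner is thus a mixed strategy over time-varying automata.
Our upper bounds use both resources, and our lower bounds hold in spite of them.

\begin{table}[t]
\centering
\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|}
\hline
States & Upper bounds (bandit feedback) & Lower bounds (full feedback)\\
\hline\hline
$K$ & $T$ & $\Omega(T)$ (Thm.~\ref{thm:iid-lb})\\
\hline
$K+1$ & $O(T/\sqrt{\log T})$ (Thm.~\ref{thm:main})
 & $\Omega(T/\sqrt{\log T\log\log T})$ (Thm.~\ref{thm:adv-lb})\\
\hline
$K+m$ & $O\bigl(T(\frac{\log\log T}{\log T})^{\lceil m/2\rceil/2}\bigr)$
 (Thm.~\ref{thm:spare})
 & $\Omega(T/(\log T)^m)$ (Thm.~\ref{thm:iid-lb})\\
\hline
$3$, two i.i.d.\ arms & $O(T/\log T)$ (Thm.~\ref{thm:iid-ub})
 & $\Omega(T/\log T)$ (Thm.~\ref{thm:iid-lb})\\
\hline
\end{tabular}
\caption{\textbf{Summary of results.} Minimax expected regret as a function of the
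number of states. Throughout the paper, $K\ge2$ and $m$ are fixed, $T$ is
sufficiently large, and multiplicative constants may depend on $K$ and $m$.}
\label{tab:results}
\end{table}

\paragraph{Techniques.}
Our starting point is the lookahead identification algorithm of
\citet{brukhim2026}. It draws a time scale at random and estimates window averages at
that scale from bandit samples. It succeeds because no sequence can be misleading at
most scales. This suits a finite-state learner, since the choice of scale does not
depend on the data and so occupies no state.

We add two ingredients. First, the learner does not store its samples. The seed
guesses them, and one state records that the guess has been right so far. Second, we
draw the scale from a geometric distribution instead of a uniform one. Fluctuations
that cause losses at one scale produce gains at the next finer scale, and geometric
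weights make the two cancel exactly.

\subsection{Prior work}

\paragraph{Finite-memory statistics.}
Besides the bandit rules mentioned above, \citet{cover1969} gave finite-state tests
for the bias of a coin. \citet{koplowitz1975} showed that $K+1$ states are necessary
and sufficient to decide among $K$ hypotheses about a coin. Our threshold is an
adversarial counterpart of his, and our use of rare patterns descends from these
papers. They assume i.i.d.\ data, and \citet{xu2021} note that the classical bandit
results come without regret rates. Clocked finite memory has also been used against
an opponent in the Big Match \citep{hansen2018}, where the target is a known game
value and not the best action in hindsight.

\paragraph{Memory-bounded experts and bandits.}
\citet{lu2011} studied the experts problem with few states. Their algorithms keep a
coarse counter per expert, and the counters must grow for the average regret to
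vanish. Following \citet{srinivas2022} and \citet{pengzhang2023}, \citet{peng2023}
obtained regret $\tilde O(\sqrt{KT})$ with $\mathrm{polylog}(KT)$ bits. For
adversarial bandits, \citet{xu2021} gave a hierarchical algorithm with sublinear
memory, and poly-logarithmic memory is treated by \citet{braverman2026},
\citet{brukhim2026} and \citet{xing2026}. These algorithms have much smaller regret
than ours, but their number of states is unbounded even when the clock and the seed
are free. Theorem~\ref{thm:iid-lb} shows that their rates are impossible with
boundedly many states.

\paragraph{Random time scales.}
Prediction at a random scale was introduced by \citet{drucker2013} and developed by
\citet{qiao2019}. \citet{feige2017} used it to compete with stateful policies. The
quantities $V_j$ in Section~\ref{sec:main} are the potential of \citet{qiao2021}, who
average its increments with uniform weights.

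\paragraph{The coin problem.}
\citet{brody2010} and \citet{steinberger2013} determined how small a bias can be
detected by a branching program of constant width. Their lower bounds remove one
state at a time by random restrictions. Theorem~\ref{thm:iid-lb} adapts that method
to $K$ hypotheses, and for $K=2$ it is essentially their result.
Theorem~\ref{thm:adv-lb} needs a further argument, since it is false for i.i.d.\
rewards.

\section{No-regret learning with $K+1$ states}\label{sec:main}

We begin with the formal model. Logarithms are natural, and we write
$y_+=\max\{y,0\}$ and $y_-=\max\{-y,0\}$.

\begin{definition}[Finite-state learner]\label{def:learner}
An $S$-state learner draws a seed $\omega$, independently of the rewards, and starts
in a state $s_1(\omega)\in[S]$. In round $t$ it pulls the arm $I_t=a_t(\omega,s_t)$
and moves to the state $s_{t+1}=g_t(\omega,s_t,o_t)\in[S]$. The observation $o_t$ is
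$X_{t,I_t}$ under bandit feedback and $(X_{t,i})_{i\in[K]}$ under full feedback. The
regret on a table $X\in[0,1]^{T\times K}$ is
\[
\max_{i\in[K]}\sum_{t=1}^T X_{t,i}-\E\sum_{t=1}^T X_{t,I_t}.
\]
\end{definition}

Our learner has states $1,\dots,K$, and in state $i$ it pulls arm $i$. We call any
other state \emph{spare}. Spare states are lent to one pair of arms at a time, in
order to run a test of the following kind. Different random choices always use
independent parts of the seed. Several state changes that fall between the same two
rounds are composed into one transition.

\begin{definition}[Comparison test]\label{def:test}
A comparison test with parameter $k$, constant $c\ge1$ and accuracy $\gamma$ is a
bandit-feedback procedure that runs on $L(k)\le2^{ck}$ consecutive blocks of any
common length. It is given two arms $i\ne i'$, starts in state $i$, and satisfies the
following.
\begin{enumerate}
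\item It visits only $i$, $i'$ and spare states, and it ends in $i$ or $i'$. Once in
$i'$ it stays there. Until then it pulls arm $i$ in all but at most one round of each
block.
\item It ends in $i'$ with probability $2^{-k}\Phi/c\le2^{-k}$, where
\begin{equation}\label{eq:test}
\avg{y}-c\avg{y_-}-\gamma\;\le\;\Phi\;\le\;c\avg{y_+}+\gamma .
\end{equation}
Here $y$ is the mean of $X_{t,i'}-X_{t,i}$ over a block, and $\avg{\cdot}$ denotes
the average over the $L(k)$ blocks.
\end{enumerate}
\end{definition}

Algorithm~\ref{alg:main} repeats such tests at a random scale. It moves to another
arm at a rate roughly proportional to that arm's advantage, as in the pairwise
comparison dynamics of \citet{smith1984}.

\begin{algorithm}[t]
\caption{Pairwise comparisons at a random scale}\label{alg:main}
\textbf{Given:} a comparison test, integers $W_0,k_0,\dots,k_{n-1}$, and
probabilities $p_0,\dots,p_{n-1}$
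\begin{algorithmic}[1]
\STATE Set $W_{j+1}:=4^{k_j}L(k_j)W_j$ for $j=0,\dots,n-1$
\FOR{each \emph{period} of $W_n$ consecutive rounds}
\STATE Read a scale $j\sim p$ from the seed, and move to state $1$
\STATE Split the period into \emph{epochs} of $W_{j+1}$ rounds, each epoch into
$4^{k_j}$ \emph{phases}, and each phase into $L(k_j)$ \emph{blocks} of $W_j$ rounds
\FOR{each phase}
\STATE Read a uniformly random ordered pair of distinct arms $(i,i')$ from the seed
\STATE If the state is $i$, run the test on $(i,i')$ with parameter $k_j$. Otherwise
keep the state
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[\textbf{One spare state suffices}]\label{thm:main}
There is a learner with $K+1$ states and bandit feedback whose regret is
$O(T/\sqrt{\log T})$ on every table $X\in[0,1]^{T\times K}$.
\end{theorem}

The proof rests on two lemmas that hold for any comparison test. The first concerns a
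single scale. Fix a period and split it into blocks of $W_j$ rounds. Let $V_j$ be the
average, over these blocks, of the mean reward of the best arm of the block. In
particular, $V_n$ is the mean reward of the best arm of the period.

\begin{lemma}\label{lem:scale}
Suppose that the test has constant $c$ and accuracy $\gamma(k)$, and let $C=cK$.
Given that scale $j$ is drawn, the expected mean reward of Algorithm~\ref{alg:main}
over the period is at least
\[
V_{j+1}-C(V_j-V_{j+1})-\varepsilon_j,
\qquad\text{where}\quad
\varepsilon_j=K\gamma(k_j)+(cK^2+1)2^{-k_j}+1/W_j .
\]
\end{lemma}

\begin{proof}
Write $k=k_j$ and $\gamma=\gamma(k)$. Fix an epoch and let $*$ be its best arm.
Consider one phase of the epoch. Let $x_i$ denote the mean reward of arm $i$ on a
block, and let $\pi,\pi'$ be the laws of the state at the start and at the end of the
phase. Define
\[
r=\sum_i\pi(i)\avg{x_*-x_i},\qquad
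\Gamma=\avg{\max_i x_i-x_*},\qquad
\eta=\frac{2^{-k}}{cK(K-1)}.
\]
The phase moves the state from $i$ to $i'$ with probability $\eta\,\Phi(i,i')$. For
every arm $i$ we have $\avg{(x_i-x_*)_+}\le\Gamma$. Hence \eqref{eq:test} gives, for
$i\neq *$,
\[
\Phi(i,*)\ge\avg{x_*-x_i}-c\Gamma-\gamma
\qquad\text{and}\qquad
\Phi(*,i)\le c\Gamma+\gamma .
\]
It follows that
\[
\pi'(*)-\pi(*)
=\eta\sum_{i\ne *}\bigl(\pi(i)\Phi(i,*)-\pi(*)\Phi(*,i)\bigr)
\ge\eta\,(r-C\Gamma-K\gamma).
\]
The left-hand sides sum to at most $1$ over the $4^k$ phases of the epoch. So the
average of $r-C\Gamma$ over these phases is at most $K\gamma+cK^22^{-k}$.

Now average over all epochs. The average of $\avg{x_*}$ is $V_{j+1}$, and that of
$\Gamma$ is $V_j-V_{j+1}$. This bounds the reward of the arm held at the start of
each phase. The learner pulls a different arm only in one round per block, or after a
switch, which has probability at most $2^{-k}$ in each phase. These exceptions cost
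at most $1/W_j+2^{-k}$.
\end{proof}

The second lemma chooses the distribution of the scale.

\begin{lemma}\label{lem:mix}
Fix $c\ge1$, $a\ge0$ and an integer $d\ge1$. Suppose that for all large $k$ there is
a comparison test with $m$ spare states, constant $c$ and accuracy
$O((\log k)^ak^{-d/2})$. Then, for suitable parameters, Algorithm~\ref{alg:main} has
$K+m$ states and regret $O\bigl(T(\log\log T)^a(\log T)^{-d/2}\bigr)$.
\end{lemma}

\begin{proof}
Let $q=1+1/C$ and $\kappa=\lfloor\alpha\log T\rfloor$, for a small constant
$\alpha>0$. Let $n$ be the least integer with $q^n\ge\kappa^{d/2}$, and set
\[
p_j=\frac{q^j}{\sum_{l<n}q^l},\qquad
k_j=\bigl\lceil\kappa\,q^{-(n-1-j)/d}\bigr\rceil,\qquad
W_0=\kappa^d .
\]
Then $\sqrt\kappa\le k_j\le\kappa$ and $\sum_jk_j=O(\kappa)$. Therefore
$\log W_n=O(\kappa)$, and we can choose $\alpha$ so that $W_n\le\sqrt T$.

Fix a period and let $G_j=V_j-V_n$, so that $G_0\le1$ and $G_n=0$. By
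Lemma~\ref{lem:scale}, the regret per round in this period is at most
\[
\sum_{j<n}p_j\bigl(CG_j-(C+1)G_{j+1}+\varepsilon_j\bigr)
=Cp_0G_0+\sum_{j<n}p_j\varepsilon_j ,
\]
where the sum telescopes because $(C+1)p_j=Cp_{j+1}$. Since $p_j\le q^{-(n-1-j)}$, the
first term is $O(\kappa^{-d/2})$. Also
$\varepsilon_j=O((\log\kappa)^ak_j^{-d/2})$, so
\[
p_j\varepsilon_j=O\bigl((\log\kappa)^a\kappa^{-d/2}\,q^{-(n-1-j)/2}\bigr).
\]
These terms sum to $O((\log\kappa)^a\kappa^{-d/2})$. The total regret is at most the
sum of the regrets of the complete periods, plus $\sqrt T$ for an incomplete last
period.
\end{proof}

It remains to build a test with one spare state.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
To each block we attach a random sign, its \emph{coin}. The seed selects a uniform
round of the block, a uniform arm in $\{i,i'\}$ and a uniform threshold in $[0,1]$.
Let $b=1$ if the reward of that arm in that round exceeds the threshold, and $b=-1$
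otherwise. The coin is $b$ if the arm is $i'$, and $-b$ if the arm is $i$. One pull
reveals the coin, and its expectation is exactly the block difference $y$.

Next we define a \emph{trial} on $k$ consecutive coins, with a spare state $\stA$ and
an acceptance function $\varphi:[-1,1]\to[0,1]$. The seed holds a uniform guess
$\sigma\in\{\pm1\}^k$ and a uniform number $u\in[0,1]$. The trial starts in $\stA$
and remains there as long as each coin agrees with its guess. It fails at the first
disagreement. If all $k$ coins agree, it succeeds when
$u<\varphi(\frac1k\sum_l\sigma_l)$ and fails otherwise. Let $\hat z$ be the average of
the $k$ coins, which is defined whether or not they are all revealed. The guess is
independent of the coins, so
\begin{equation}\label{eq:trial}
\Pr[\text{the trial succeeds}]=2^{-k}\,\E\,\varphi(\hat z).
\end{equation}

The test is a single trial on $L(k)=k$ blocks, with $\varphi(z)=z_+$. Success leads
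to state $i'$ and failure to state $i$. In state $\stA$ the learner pulls arm $i$,
except when it reveals a coin. By \eqref{eq:trial} we have $\Phi=\E\hat z_+$ with
$c=1$. The coins are independent and $\E\hat z=\avg y$, so
\[
\avg y\le\Phi\le\avg{y_+}+\E|\hat z-\E\hat z|\le\avg{y_+}+k^{-1/2}.
\]
Lemma~\ref{lem:mix} with $m=d=1$ and $a=0$ completes the proof.
\end{proof}

\begin{remark}
The periods are independent and have length at most $\sqrt T$. By Hoeffding's
inequality, the same bound therefore holds for the realized regret with probability
$1-\delta$, up to an additional $O(T^{3/4}\sqrt{\log(1/\delta)})$.
\end{remark}

\subsection{Lower bounds}\label{sec:lower}

We give two lower bounds. Both hold under full feedback, and hence under bandit
feedback. The first, with $m=0$, shows that the spare state in
Theorem~\ref{thm:main} cannot be removed.

\begin{theorem}[\textbf{Lower bound for $K+m$ states}]\label{thm:iid-lb}
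For every $m\ge0$ and every learner with $K+m$ states, there is a distribution of
i.i.d.\ reward vectors on which the expected regret is $\Omega(T/(\log T)^m)$.
\end{theorem}

The second shows that the rate in Theorem~\ref{thm:main} is nearly optimal.

\begin{theorem}[\textbf{Lower bound for $K+1$ states}]\label{thm:adv-lb}
For every learner with $K+1$ states, there is a table $X\in\{0,1\}^{T\times K}$ on
which the regret is $\Omega(T/\sqrt{\log T\log\log T})$.
\end{theorem}

\paragraph{Proof sketch.}
The full proofs are in Appendix~\ref{app:proofs}. In both, a hidden arm $h$ has a
small advantage $\beta$, and we show that in every round the learner misses $h$ with
constant probability.

A learner with $K$ states that names $h$ reliably has a $K\times K$ confusion matrix
with determinant close to $1$. However, every transition that reacts to the data
shrinks this determinant, in proportion to how much it reacts. This gives the case
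$m=0$. With more states, noise frequently merges two of them, and only $k=O(\log T)$
informative rounds occur between consecutive mergers. We can thus remove a state at
the price of multiplying $\beta$ by $O(k)$. This gives Theorem~\ref{thm:iid-lb}.

For Theorem~\ref{thm:adv-lb}, note that $k$ samples amplify $\beta$ by more than
about $\sqrt{k\log k}$ only when they are very unbalanced. The adversary places rare
bursts of random bias on the nodes of a binary tree over the rounds, so that every
time scale has some bursts. Very unbalanced samples then come mostly from bursts,
which say nothing about $h$. A learner that reacts to such samples forgets more than
it learns.

\section{Faster rates with additional states}\label{sec:spare}

Theorem~\ref{thm:iid-lb} allows each spare state to save at most one logarithmic
factor. We now show that a saving of this kind is attained.

\begin{theorem}[\textbf{Upper bound for $K+m$ states}]\label{thm:spare}
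Let $m\ge1$ and $d=\lceil m/2\rceil$. There is a learner with $K+m$ states and bandit
feedback whose regret on every table is
$O\bigl(T(\log\log T/\log T)^{d/2}\bigr)$.
\end{theorem}

Together with Theorem~\ref{thm:iid-lb}, this shows that the minimax regret is
$T/(\log T)^{\Theta(m)}$, with an exponent between $m/4-o(1)$ and $m+o(1)$.

By Lemma~\ref{lem:mix} we only need a more accurate test. We amplify coins
recursively, in the spirit of \citet{valiant1984} and \citet{brody2010}. Their
AND--OR trees can be controlled by corrupting a tiny fraction of the inputs, which
would violate \eqref{eq:test}. Instead, we split the average of $k$ coins at a
threshold $\tau$. The part above $\tau$ triggers a switch directly, and only the
clipped part is amplified.

\paragraph{Amplified coins.}
Let $\tau=\sqrt{d\log k/k}$, with $k$ large enough that $\tau\le1/3$, and let $\clip$
be the projection onto $[-\tau,\tau]$. A level-$0$ \emph{segment} is a block. A
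level-$\ell$ \emph{group} consists of $k$ consecutive level-$\ell$ segments, and a
level-$(\ell+1)$ segment consists of $2^k$ consecutive level-$\ell$ groups.

Each segment carries a coin. This is a procedure that starts in state $\stA$ and
outputs a sign in a round determined by the seed. The trial that called it chooses
the next state in that same round, so the sign is never stored. Level-$0$ coins are
those of Section~\ref{sec:main}.

A level-$(\ell+1)$ coin uses two new states, $\stD_{\ell+1}$ and $\stF_{\ell+1}$, and
a uniform sign $s$ from the seed. On each of its $2^k$ groups it runs a trial with
\[
\varphi(z)=\tfrac12\bigl(1+s\,\clip(z)/\tau\bigr).
\]
A failure leads to $\stD_{\ell+1}$, which returns to $\stA$ when the next group
begins. A success leads to $\stF_{\ell+1}$, which is kept until the segment ends. In
the last round the coin outputs $s$ if some trial succeeded, and $-s$ otherwise.

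\paragraph{The test.}
The test occupies one level-$d$ segment, and has constant $c=3^d$. The seed selects
each level $\ell\in\{0,\dots,d-1\}$ with probability $1/c$, together with a uniformly
random level-$\ell$ group. With the remaining probability the test does nothing. When
the selected group begins, state $i$ changes to $\stA$ and a trial is run with
$\varphi(z)=(3\tau)^\ell(z-\tau)_+$. Success leads to $i'$ and failure to $i$. All
spare states pull arm $i$, except to reveal a level-$0$ coin.

The spare states are $\stA$ and $\stD_\ell,\stF_\ell$ for $1\le\ell<d$, so there are
$2d-1\le m$ of them. We verify \eqref{eq:test} in Appendix~\ref{app:proofs}.

\section{Adversarial versus stochastic rewards}\label{sec:iid}

With at least poly-logarithmic memory, the oblivious experts problem is no harder
than its i.i.d.\ version, up to logarithmic factors \citep{peng2023}. At the
threshold, where the rate is itself determined by a logarithm, the two problems
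differ. The following bound uses the usual OR-of-ANDs rule for the coin problem.

\begin{theorem}[\textbf{Stochastic rewards}]\label{thm:iid-ub}
For $K=2$, there is a learner with three states and bandit feedback whose expected
regret on i.i.d.\ reward vectors is $O(T/\log T)$.
\end{theorem}

\begin{proof}
Let $\Delta$ be the mean of arm $2$ minus that of arm $1$, and let
$k=\lfloor\frac12\log_2T\rfloor$. Use blocks of one round, so that the coins for the
pair $(1,2)$ are i.i.d.\ with mean $\Delta$. Starting in state $1$, make $2^k$
attempts to see $k$ consecutive coins equal to $+1$, using $\stA$ during each
attempt. Move to state $2$ permanently if an attempt succeeds.

If $\Delta<0$, the learner moves with probability at most
$(1+\Delta)^k\le e^{-k|\Delta|}$. If $\Delta>0$, it fails to move with probability at
most $\exp(-(1+\Delta)^k)\le e^{-k\Delta}$. The regret against the arm with the
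larger mean is thus at most $k2^k+T|\Delta|e^{-k|\Delta|}=O(T/\log T)$. The best arm
in hindsight gains a further $O(\sqrt T)$ in expectation.
\end{proof}

\paragraph{The two settings compared.}
By Theorems~\ref{thm:main} and~\ref{thm:iid-lb}, sublinear regret requires exactly
$K+1$ states, whether the rewards are stochastic or adversarial. The adversary
affects only the rate. For two arms and three states, the average regret is of order
$1/\log T$ on i.i.d.\ rewards and $(\log T)^{-1/2+o(1)}$ on arbitrary ones.

We have not removed the factor $\sqrt{\log\log T}$ between Theorems~\ref{thm:main}
and~\ref{thm:adv-lb}, found the exact exponent for $m\ge2$, or optimized the
dependence on $K$. We also do not know whether boundedly many states suffice when the
seed is replaced by fresh coin flips that cannot be reread.

\appendix
\section{Deferred proofs}\label{app:proofs}

We first complete the upper bound of Section~\ref{sec:spare} and then prove the two
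lower bounds.

\begin{proof}[Proof of Theorem~\ref{thm:spare}]
The test has length $L(k)=(k2^k)^d\le2^{ck}$, and it satisfies item~1 of
Definition~\ref{def:test} by construction. Each coin is determined by the rewards and
by its own part of the seed. So coins of disjoint segments are independent, and
\eqref{eq:trial} holds at every level.

\emph{One group.} Let $\hat z$ be the average of the coins of a group, and define
\[
\bar z=\E\hat z,\qquad\rho=\E(\hat z-\tau)_+,\qquad\psi=\E\clip(\hat z).
\]
Let $\xi=\hat z-\bar z$ and $\delta=2k^{-d/2}$. By Hoeffding's inequality, both
$\E(\xi-\tau)_+$ and $\E(-\xi-\tau)_+$ are at most $2e^{-k\tau^2/2}=\delta$. We have
the pointwise bounds
\[
\hat z\le(\hat z-\tau)_++\clip(\hat z),\qquad
(\hat z-\tau)_+\le\bar z_++(\xi-\tau)_+,\qquad
\clip(\hat z)\le\bar z_++\xi+(-\xi-\tau)_+ .
\]
Taking expectations, and using symmetry for the last inequality below, gives
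\begin{equation}\label{eq:group}
\bar z\le\rho+\psi,\qquad
\rho\le\bar z_++\delta,\qquad
\psi_+\le\bar z_++\delta,\qquad
\psi_-\le\bar z_-+\delta .
\end{equation}

\emph{One segment.} Consider a level-$(\ell+1)$ segment whose groups have the values
$\psi_1,\dots,\psi_{2^k}$. By \eqref{eq:trial}, and averaging over $s$, its coin has
mean
\[
z'=\prod_g\Bigl(1-2^{-k}\frac{1-\psi_g/\tau}2\Bigr)
  -\prod_g\Bigl(1-2^{-k}\frac{1+\psi_g/\tau}2\Bigr).
\]
Exchange the factors one at a time. This gives
\begin{equation}\label{eq:segment}
\tau z'=2^{-k}\sum_g\theta_g\psi_g,\qquad\theta_g\in[1/3,1],
\end{equation}
because each $\theta_g$ is a product of $2^k-1$ numbers in $[1-2^{-k},1]$. Note that
$\psi_g\le3\theta_g\psi_g+2(\psi_g)_-$.

\emph{All levels.} Let $M_\ell$, $P_\ell$ and $N_\ell$ be the averages of $z$, $z_+$
and $z_-$ over the level-$\ell$ segments of the test, where $z$ is the mean of the
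segment's coin. The level-$d$ coin is used only in the analysis. Thus $M_0=\avg y$,
$P_0=\avg{y_+}$ and $N_0=\avg{y_-}$. Let $\rho_\ell$ be the average of $\rho$ over the
level-$\ell$ groups. The test succeeds with probability $2^{-k}\Phi/c\le2^{-k}$, where
$\Phi=\sum_{\ell<d}(3\tau)^\ell\rho_\ell$.

By \eqref{eq:group}, \eqref{eq:segment} and the convexity of $z\mapsto z_\pm$, for
every $\ell<d$,
\begin{gather*}
\tau P_{\ell+1}\le P_\ell+\delta,\qquad
\tau N_{\ell+1}\le N_\ell+\delta,\qquad
\rho_\ell\le P_\ell+\delta,\\
M_\ell\le\rho_\ell+3\tau M_{\ell+1}+2(N_\ell+\delta).
\end{gather*}
The first two inequalities imply $\tau^\ell(P_\ell+\delta)\le P_0+d\delta$ and
$\tau^\ell(N_\ell+\delta)\le N_0+d\delta$ for $\ell<d$. Multiply the last two by
$(3\tau)^\ell$ and sum over $\ell<d$. Since $M_d\le1$, we obtain
\[
\Phi\le3^d(P_0+d\delta),\qquad
M_0\le\Phi+(3\tau)^d+3^d(N_0+d\delta).
\]
This is \eqref{eq:test} with $\gamma=3^d(\tau^d+d\delta)=O((\log k/k)^{d/2})$. Now
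apply Lemma~\ref{lem:mix} with $a=d/2$.
\end{proof}

\paragraph{Setup for the lower bounds.}
It suffices to give a distribution over tables on which every deterministic learner
has large expected regret, so we fix the seed. In each round a symbol $Z_t\in[K]$ is
drawn, and $X_{t,i}=\mathbf 1[Z_t=i]$. Let $\mu_{a,\lambda}$ be the law on $[K]$ that
puts mass $\lambda$ on $a$ and divides the rest equally. Let $U$ be the uniform law.
The hidden arm $h$ is uniform in $[K]$, and we write $\mu_h=\mu_{h,1/K+\beta}$. Under
$\mu_h$, arm $h$ beats every other arm by at least $\beta$.

A \emph{chain} of width $w$ consists of a start state, a decoder $[w]\to[K]$, and a
sequence of \emph{layers}. Layer $r$ is a family $(P^h_r)_{h\in[K]}$ of $w\times w$
stochastic matrices. The \emph{error} of the chain is the probability, for uniform
$h$, that the final state under the transitions $P^h_r$ is not decoded to $h$.

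We write $\|\cdot\|$ for the largest $\ell_1$ norm of a row. For a stochastic matrix
$Q$, let $\pi_Q(s)$ be the position of a largest entry in row $s$, and let
\[
\nu(Q)=\max_s\bigl(1-Q(s,\pi_Q(s))\bigr).
\]
The \emph{random map} of $Q$ sends each state $s$, independently, to a sample from
row $s$.

\begin{claim}\label{clm:det}
The random map of a $w\times w$ stochastic matrix $Q$ is non-injective with
probability at least $\nu(Q)/w^2$. Consequently, $|\det Q|\le1-\nu(Q)/w^2$.
\end{claim}

\begin{proof}
Each state $s$ goes to $\pi_Q(s)$ with probability at least $1/w$. If $\pi_Q$ is not
injective, this gives a collision with probability at least $1/w^2$. Otherwise, take
a state $s$ that attains $\nu(Q)$. With probability $\nu(Q)$ it goes to $\pi_Q(s')$
for some $s'\ne s$, and then $s'$ goes there too with probability at least $1/w$.

By multilinearity, $\det Q$ is the expected determinant of the $0/1$ matrix of the
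random map. That determinant is $\pm1$ for a bijection and $0$ otherwise.
\end{proof}

\begin{claim}\label{clm:suffix}
Consider a chain of width $K$, a suffix $R$ of its layers, and any stochastic
matrices $(Q_r)_{r\in R}$. Let $D=\sum_{r\in R}\max_h\|P^h_r-Q_r\|$. Then the error is
at least
\[
\frac1{4K^3}\min\Bigl\{1,\sum_{r\in R}\nu(Q_r)\Bigr\}-D .
\]
If $R$ contains all the layers, the error is also at least $1/2-D$.
\end{claim}

\begin{proof}
Replacing $P^h_r$ by $Q_r$ for all $r\in R$ changes the error by at most $D$. Let $e$
be the new error. If $R$ contains all the layers, the output is independent of $h$,
and $e=1-1/K\ge1/2$.

In general, let $H$ be the matrix whose row $h$ is the law of the output under $h$.
It factors as $A(\prod_{r\in R}Q_r)B$, where $A$ and $B$ are $K\times K$ stochastic
matrices. Let $\Sigma=\sum_{r\in R}\nu(Q_r)$. By Claim~\ref{clm:det},
\[
|\det H|\le e^{-\Sigma/K^2}\le1-\frac{\min\{1,\Sigma\}}{2K^2}.
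\]
On the other hand, the random map of $H$ is the identity with probability at least
$1-Ke$. Hence $\det H\ge1-2Ke$, and the claim follows.
\end{proof}

\paragraph{Removing a state.}
Consider a chain of width $w>K$ with at most $2T$ layers. Suppose that each layer is
realized at random, independently of $h$ and of the other layers. It becomes either
\emph{active}, or a fixed map that does not depend on $h$. In the second case we call
it \emph{merging} if the map is non-injective.

Fix a realization. Append the decoder as a last map, and cut the sequence after each
merging layer and at the end. We call the pieces \emph{runs}. At each cut, the state
lies in a fixed set of size at most $w-1$. Identify each such set with a subset of
$[w-1]$, and fill the unused rows with a fixed point mass. The runs then form the
layers of a chain of width $w-1$. It has the same error as the realization, and at
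most one more layer.

\begin{claim}\label{clm:runs}
Suppose that $\Pr[\text{merging}]\ge\zeta\Pr[\text{active}]$ for every layer, where
$\zeta\in(0,1]$. Then, with probability at least $1-1/T$, every run has at most
$k=\lceil(2/\zeta)\log(2T^2)\rceil$ active layers.
\end{claim}

\begin{proof}
Starting from any layer, the next layer that is active or merging is active with
probability at most $1/(1+\zeta)$. So $k$ active layers come before the next merging
one with probability at most $(1+\zeta)^{-k}\le1/(2T^2)$. Take a union bound over the
starting layer.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iid-lb}]
Draw the symbols i.i.d.\ from $\mu_h$. Call a chain \emph{$b$-close} if
$P^h_r\le e^bP^{h'}_r$ entrywise, for all $r,h,h'$. Fix a round $t$. The first $t-1$
rounds, decoded by $a_t$, form a chain of width $K+m$ with error $\Pr[I_t\ne h]$. If
$K\beta\le1/3$, this chain is $3K\beta$-close.

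\emph{Reducing the width.} Consider a $b$-close chain of width $w>K$, with
$b\le1/10$. Take one layer $(P^h)_h$ and let $\nu=\nu(P^1)$. If $\nu=0$, the layer is
already a fixed map that does not depend on $h$. Otherwise, let $\Pi$ be the $0/1$
matrix of $\pi_{P^1}$, let $\lambda=\min\{1,4\nu\}$, and define $M^h$ by
\[
P^h=(1-\lambda)\Pi+\lambda M^h .
\]
The matrices $M^h$ are stochastic and $b$-close, and $\nu(M^1)\ge1/4$. This is clear
when $\lambda=1$. When $\lambda=4\nu$, the entries of $M^h$ outside the support of
$\Pi$ are those of $P^h/\lambda$. In a given row they sum to some
$o^h\le e^b/4\le1/2$, and the largest value of $o^1$ over the rows is $1/4$. The
remaining entry of the row satisfies
\[
\frac{1-o^h}{1-o^{h'}}\le1+2(e^b-1)o^h\le e^b .
\]

The matrices $N^h=2M^h-M^1$ lie entrywise between $e^{-3b}M^1$ and $e^{2b}M^1$, so
they are stochastic and $5b$-close. Realize the layer as the map $\pi_{P^1}$ with
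probability $1-\lambda$, as the random map of $M^1$ with probability $\lambda/2$, and
as the active layer $(N^h)_h$ with probability $\lambda/2$. The average of these
realizations is $P^h$. So the error of the chain is the average error of its
realizations.

By Claim~\ref{clm:det}, Claim~\ref{clm:runs} applies with $\zeta=1/(4(K+m)^2)$, and
so $k=O(\log T)$. Hence some $5kb$-close chain of width $w-1$ has an error that
exceeds the original error by at most $1/T$.

\emph{Width $K$.} After $m$ reductions we have a $b$-close chain of width $K$ with
$b=3K\beta(5k)^m$. Choose $\beta=\Theta((\log T)^{-m})$ so that $b=1/(64K^3)$. Let
$Q_r=P^1_r$. Comparing the entries outside the row maxima gives
\[
\|P^h_r-Q_r\|\le2(e^b-1)\nu(Q_r)\le4b\,\nu(Q_r).
\]
Let $R$ be the shortest suffix with $\sum_{r\in R}\nu(Q_r)\ge1$, or all the layers if
there is none. Then $D\le8b$, and Claim~\ref{clm:suffix} gives an error of at least
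$1/(8K^3)$.

Therefore $\Pr[I_t\ne h]\ge1/(8K^3)-m/T$ for every $t$. Given $h$, the symbol $Z_t$ is
independent of $I_t$, so the expected regret is $\Omega(\beta T)$. This lower bound
survives averaging over the seed, and then holds for some fixed $h$.
\end{proof}

\paragraph{The instance for Theorem~\ref{thm:adv-lb}.}
Let $\zeta=1/(K(K+1)^2)$, let $k$ be as in Claim~\ref{clm:runs}, and set
\[
f=k^{-3},\qquad c_0=\frac1{5760K^4},\qquad\beta=\frac{c_0}{\sqrt{k\log k}} .
\]
Consider the binary tree of dyadic intervals of $[2^{\lceil\log_2T\rceil}]$, including
the singletons. Independently, \emph{mark} each node with probability $f$, and give
it a \emph{burst law} $\mu_{a,\lambda}$, with $a$ uniform in $[K]$ and $\lambda$
uniform in $[0,1]$.

A round is \emph{covered} if it lies in a marked node. Each round lies in at most $k$
nodes, so it is covered with probability at most $k^{-2}$. The law of a covered round
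is the burst law of the smallest marked node that contains it. The law of an
uncovered round is $\mu_h$. Given $h$ and the tree, each $Z_t$ is drawn independently:
from the law of round $t$ with probability $1/2$, and from $U$ otherwise.

The next claim says that a run cannot learn much about $h$ without also forgetting.
For a law $\mu$ and a string $u$, we write $\mu(u)$ for the probability of $u$ under
i.i.d.\ sampling.

\begin{claim}\label{clm:burst}
Let $n\le k$, let $(Q_u)_{u\in[K]^n}$ be stochastic matrices, and let
$Q[\mu]=\sum_u\mu(u)Q_u$. Let $\bar\nu$ be the expectation of $\nu(Q[\mu])$ over a
random burst law $\mu$. Then, for every $h$,
\[
\|Q[\mu_h]-Q[U]\|\le60Kc_0\bigl((1-f)\,\nu(Q[U])+f\bar\nu\bigr).
\]
\end{claim}

\begin{proof}
Let $n_h$ be the number of occurrences of $h$ in $u$. Call $u$ \emph{balanced} if
$|n_h-n/K|\le3\sqrt{k\log k}$. We have
\[
\frac{\mu_h(u)}{U(u)}=(1+K\beta)^{n_h}\Bigl(1-\frac{K\beta}{K-1}\Bigr)^{n-n_h}.
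\]
Since $|\log(1+x)-x|\le x^2$ for $|x|\le1/2$, the logarithm of this ratio has absolute
value at most $2K\beta|n_h-n/K|+K^2\beta^2k$. For balanced $u$ this is at most
$7Kc_0$, and so $|\mu_h(u)-U(u)|\le14Kc_0\,U(u)$.

Let $B(u)=\int_0^1\mu_{h,\lambda}(u)\,d\lambda$. Under each of $U$, $\mu_h$ and $B$,
the string is uniform given $n_h$. Under $B$, the count $n_h$ is uniform on
$\{0,\dots,n\}$. Under $U$ and $\mu_h$, an unbalanced count is at distance at least
$2\sqrt{k\log k}$ from the mean, so by Hoeffding's inequality it has probability at
most $k^{-8}$. Thus $|\mu_h(u)-U(u)|\le2k^{-7}B(u)$ for unbalanced $u$.

Fix a row $s$. Let $e_u=1-Q_u(s,\pi_{Q[U]}(s))$ and
$e(\lambda)=\sum_u\mu_{h,\lambda}(u)e_u$, so that $e(1/K)\le\nu(Q[U])$. The $\ell_1$
norm of row $s$ of $Q[\mu_h]-Q[U]$ is at most
\begin{equation}\label{eq:row}
2\sum_ue_u\,|\mu_h(u)-U(u)|
\le28Kc_0\,\nu(Q[U])+4k^{-7}\int_0^1e(\lambda)\,d\lambda .
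\end{equation}
To bound the integral, we use two facts. First,
$K\bar\nu\ge\int_0^1\nu(Q[\mu_{h,\lambda}])\,d\lambda$. Second,
$\nu(Q[\mu_{h,\lambda}])\ge e(\lambda)$ whenever $e(\lambda)\le1/2$. There are three
cases.
\begin{itemize}
\item If $e(1/K)\ge1/4$, then $\int e\le1\le4\nu(Q[U])$.
\item If $e\le1/2$ on all of $[0,1]$, then $\int e\le K\bar\nu$.
\item Otherwise $e$ takes a value below $1/4$ and a value above $1/2$. Coupling the
$n$ symbols shows that $e$ is $k$-Lipschitz. So $e\in[1/4,1/2]$ on a set of measure at
least $1/(4k)$, and $\int e\le1\le16Kk\bar\nu$.
\end{itemize}
In all cases $\int e\le4\nu(Q[U])+16Kk\bar\nu$. Substituting into \eqref{eq:row} and
recalling that $f=k^{-3}$ proves the claim for large $k$.
\end{proof}

\begin{proofof}{Theorem~\ref{thm:adv-lb}}
\end{proofof}
\vspace{-2em}
\begin{proof}[Proof of Theorem~\ref{thm:adv-lb}]
Fix a deterministic learner with $K+1$ states and a round $t$. We show that
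$\Pr[I_t\ne h]\ge1/(50K^3)$.

\emph{Step 1: reducing to width $K$.} For $t'<t$, let $U_{t'}$ be the transition
matrix of round $t'$ under a uniform symbol. If $\nu(U_{t'})=0$, the transition is a
fixed map that ignores the symbol. Otherwise $\nu(U_{t'})\ge1/K$, since the entries
are multiples of $1/K$. In that case, declare the round active if its symbol is drawn
from the law of the round. If the symbol is drawn from $U$, replace the transition by
the random map of $U_{t'}$. This does not change the law of $I_t$ given $h$ and the
tree.

These choices are independent of $h$ and of the tree. By Claims~\ref{clm:det}
and~\ref{clm:runs}, with probability at least $1-1/T$ every run has at most $k$ active
rounds. Fix such a realization. From now on, expectations are over the tree.

Given the tree, the runs form a chain of width $K$, with layers $P^h_r$. Let $Q_r$ be
the matrix of run $r$ when its uncovered active symbols are drawn from $U$ instead of
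$\mu_h$. Let $v_r$ be the smallest node that contains all active rounds of the run.
Let $Y_r\in[0,1]$ be the value that $\nu(Q_r)$ would take if the marks strictly above
$v_r$ were erased. For a run with no active round, set $Y_r=0$. Such a run has
$P^h_r=Q_r$ and $\nu(Q_r)=0$.

\emph{Step 2: one run.} Condition on the nodes strictly below $v_r$. Let $Q[\mu]$ be
the matrix of the run when the active symbols not covered by these nodes are i.i.d.\
from $\mu$. It has the form required in Claim~\ref{clm:burst}, and the conditional
mean of $Y_r$ is $(1-f)\nu(Q[U])+f\bar\nu$. If $v_r$ or one of its ancestors is
marked, then $P^h_r=Q_r$. Otherwise $P^h_r-Q_r=Q[\mu_h]-Q[U]$. Therefore
\begin{equation}\label{eq:onerun}
\E\max_h\|P^h_r-Q_r\|\le60Kc_0\,\E Y_r .
\end{equation}

\emph{Step 3: choosing a suffix.} Let $R$ be the shortest suffix with
$\sum_{r\in R}\E Y_r\ge1$. If there is none, apply the second part of
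Claim~\ref{clm:suffix} with \eqref{eq:onerun}. This gives an expected error of at
least $1/2-60Kc_0$, which is more than we need. So assume that $R$ exists, and let
$Y=\sum_{r\in R}Y_r$. Then $1\le\E Y\le2$.

Each node $v$ affects at most three of the variables $Y_r$. Indeed, it affects $Y_r$
only if $v\subseteq v_r$ and $v$ contains an active round of run $r$. If $v\ne v_r$,
the run crosses an endpoint of $v$, which at most two runs do. If $v=v_r$, the run
crosses the midpoint of $v$, or $v$ is its only active round, and at most one run
does so.

Reveal the independent nodes one at a time. Each martingale increment of $Y$ is then
a sum of at most three nonzero increments of the variables $Y_r$. By Cauchy--Schwarz
and the orthogonality of increments,
\[
\Var Y\le3\sum_{r\in R}\Var Y_r\le3\,\E Y,
\qquad\text{and so}\qquad
\E Y^2\le5\,\E Y .
\]
Since $\min\{1,y\}\ge2y/5-y^2/25$ for $y\ge0$, we get $\E\min\{1,Y\}\ge1/5$.

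We have $\nu(Q_r)=Y_r$ unless a proper ancestor of $v_r$ is marked. That event is
independent of $Y_r$ and has probability at most $k^{-2}$. Hence
\[
\E\min\Bigl\{1,\sum_{r\in R}\nu(Q_r)\Bigr\}\ge\frac15-2k^{-2}\ge\frac16 .
\]
By Claim~\ref{clm:suffix} and \eqref{eq:onerun}, the expected error is at least
$1/(24K^3)-120Kc_0=1/(48K^3)$. After accounting for the event of probability $1/T$ in
Step~1, we obtain $\Pr[I_t\ne h]\ge1/(50K^3)$.

\emph{Step 4: regret.} Condition on $h$, the tree and the past. The mean of
$X_{t,h}-X_{t,I_t}$ is at least $(\beta/2)\mathbf 1[I_t\ne h]$ in an uncovered round,
and at least $-1/2$ in a covered round. So the expected regret is at least
\[
T\Bigl(\frac{\beta}{100K^3}-k^{-2}\Bigr)
=\Omega\Bigl(\frac{T}{\sqrt{\log T\log\log T}}\Bigr).
\]
The distribution of the table does not depend on the learner. The bound therefore
holds after averaging over the seed, and hence on some fixed table.
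\end{proof}

\end{document}
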